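# Dynamic Assortment Learning in Polynomial Time under Non-parametric Choice Models: A Classification of Regret Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much regret a firm must accept when it learns an assortment in polynomial time. Customer types are known preference lists or decision trees, their arrival probabilities are unknown, and only purchases are observed. With unlimited computation, regret of order $\sqrt T$ is always attainable. We determine which exponents of $T$ can be optimal for polynomial-time policies. Under a standard complexity assumption, they are exactly $0$, every number in $[1/2,2/3]$, and $1$. The gap above $2/3$ is unconditional: any polynomial-time policy with an exponent below one can be converted into a policy with exponent $2/3$. Every exponent in $(1/2,2/3]$ occurs for preference lists of length at most seven, without a capacity constraint, in models whose optimal assortment is computable in polynomial time for every type distribution. Thus learning can be computationally hard even when estimation and optimization are both easy. The factors multiplying the powers of $T$ are quasi-polynomial in the model size in general, and polynomial for lists and trees of logarithmic depth.

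*Key words:* Non-parametric choice model; Assortment selection; Dynamic learning; Computational tractability; Regret exponent.

## 1 Introduction

### 1.1 Background and Motivation

A non-parametric choice model describes a market as a mixture of customer types, each following a preference list or a decision tree. Li et al. (n.d.) study a firm that knows these types and learns their arrival probabilities from sales. Their upper confidence bound policy has regret of order $\sqrt T$, but it examines every assortment. Their subgradient policy is fast, but its general regret bound is linear in $T$. They describe the problem as a trade-off among exploration, exploitation and computation, and they leave open whether a tractable policy can have sublinear regret.

If all models are allowed, the NP-hardness of assortment optimization gives a negative answer. That answer says little about learning, since it also applies to a firm that knows its market. The substantive question concerns models for which such a firm could optimize. Can a tractable policy always learn these models? If so, can it match the regret of a policy with unlimited computation? We show that the first answer is yes and the second is no, and we find all the exponents that can result.

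### 1.2 Contributions

The *regret exponent* of a class of models is the best power of $T$ attainable in polynomial time, as defined in Section 3.2. Our main result, Theorem 3, shows under a standard complexity assumption that the set of regret exponents is

$$\{0\}\cup[1/2,\,2/3]\cup\{1\}.$$

It has two main ingredients.

**1. Reducing learning to optimization.** For arbitrary trees and any capacity, we construct in polynomial time a few assortments whose revenues stably determine all other revenues. The construction needs no optimization routine. As a result, every offline approximation algorithm yields a learning policy with the same approximation ratio and regret of order $T^{2/3}$. This excludes all exponents between $2/3$ and $1$.

**2. Separating learning from optimization.** We construct rank-based models in which the optimal assortment is easy to compute from the arrival probabilities. However, finding an assortment that is both informative and nearly optimal requires solving a satisfiability problem. A tractable policy must therefore pay for information that an unrestricted policy obtains almost for free. Two price parameters tune the resulting exponent to any value in $[1/2,2/3]$.

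### 1.3 Organization of the Paper

Section 2 discusses related work and Section 3 gives the definitions. Section 4 develops the general policy, and Section 5 constructs the hard models. Section 6 states the classification and Section 7 concludes. All proofs are in the Appendix.

## 2 Literature Review

### 2.1 Non-parametric Choice Models and Assortment Optimization

Farias et al. (2013) develop the rank-based approach to choice modeling, and Chen and Mišić (2022) introduce mixtures of decision trees. Aouad et al. (2018) prove that the rank-based assortment problem is hard to approximate. Exact or approximate algorithms for structured lists are given by Honhon et al. (2012), Paul et al. (2018) and Feldman et al. (2019). These algorithms take the arrival probabilities as input. Li et al. (n.d.) introduce the learning problem considered here. They also state a $\sqrt T$ bound for their subgradient policy, with an instance-dependent constant, when a linear relaxation has a unique integral maximizer. Our bounds are uniform over the arrival probabilities.

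### 2.2 Methodology

The problem is a linear bandit with additional feedback. Dani et al. (2008) obtain $\sqrt T$ regret efficiently when every linear objective can be optimized. An assortment algorithm provides less, because it accepts only nonnegative type weights. For oracles with restricted inputs, Kakade et al. (2009), Garber (2017) and Hazan et al. (2018) obtain approximate regret of order $T^{2/3}$. They assume that an exploration basis, in the sense of Awerbuch and Kleinberg (2008), is supplied. Kakade et al. (2009) show that the oracle alone does not suffice.

Given such a basis, our explore-then-commit step is standard. What we add is its construction for every non-parametric model. The construction mixes Shannon and Davio expansions, as in the decision diagrams of Drechsler et al. (1994). Related quasi-polynomial bounds appear for inclusion–exclusion formulas (Goaoc et al. 2015) and population recovery (Wigderson and Yehudayoff 2016). Here the procedure must also run in polynomial time and respect the capacity.

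Bartók et al. (2014) show that finite partial monitoring games have statistical regret exponent $0$, $1/2$, $2/3$ or $1$. Lattimore (2022) obtains intermediate exponents in infinite games. We borrow from this literature the mechanism by which costly information produces $T^{2/3}$. In our problem, however, the statistical exponent never exceeds $1/2$, so every larger exponent is caused by computation. Our reduction simulates a learner without knowing a satisfying assignment, an idea used by Kane et al. (2022) for reinforcement learning. The additional difficulty is to do so with preference lists while keeping the offline problem easy for every type distribution.

## 3 Problem Formulation

### 3.1 Basic Model

There are $n$ products with rational prices $p_i\in[0,1]$. The no-purchase option $0$ has price $p_0=0$. The feasible assortments are $\mathcal S=\{S\subseteq[n]:|S|\le K\}$. The case $K=n$ is called uncapacitated.

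A known collection $\mathcal F$ contains $m$ customer types. Each type $g$ is a decision tree whose internal nodes test whether a product is offered. No path tests a product twice. Each leaf names either $0$ or a product found to be offered on its path. We write $c(S,g)$ for the resulting choice. A preference list is the special case in which the customer buys the first offered product on the list, and buys nothing if there is none.

A *model* consists of $n$, $K$, the prices and $\mathcal F$. Let $L$ be its total number of leaves, $D$ its maximum depth, and $N\ge\max\{n,L\}$ the length of its description.

In each period, a type is drawn independently from an unknown distribution $\lambda^0$ in the simplex $\Lambda$ over $\mathcal F$. The firm offers $S_t\in\mathcal S$ and observes the choice.

### 3.2 Optimization Problem and Performance Metric

Let $r(S)=(p_{c(S,g)})_{g\in\mathcal F}$, $R(S,\lambda)=\lambda^\top r(S)$, and $R^*(\lambda)=\max_{S\in\mathcal S}R(S,\lambda)$. For $\alpha\in(0,1]$, the worst-case $\alpha$-regret of a policy $\pi$ is

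$$\mathrm{Reg}^\pi_\alpha(T)=\max_{\lambda^0\in\Lambda}\sum_{t=1}^T\Big\{\alpha R^*(\lambda^0)-\mathbb E^\pi\big[R(S_t,\lambda^0)\big]\Big\}.$$

We omit $\alpha$ when it equals one.

A *class* $\mathcal C$ is any set of models. A policy for $\mathcal C$ is one randomized algorithm that receives the model and $T$. It is *tractable* if its total running time is polynomial in $N$ and $T$. We let algorithms sample from rational distributions, which random bits can simulate with exponentially small error. A function $Q$ is *quasi-polynomial* if $Q(N)\le 2^{(\log N)^{O(1)}}$.

DEFINITION 1. The *regret exponent* $\gamma(\mathcal C)$ is the infimum of the numbers $\gamma\ge0$ for which some tractable policy and some quasi-polynomial $Q$ satisfy $\mathrm{Reg}^\pi(T)\le Q(N)T^\gamma$ for all models in $\mathcal C$ and all $T$.

Some restriction on $Q$ is essential, because a factor $2^n$ would pay for enumerating all assortments.

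DEFINITION 2. An *$\alpha$-solver* for $\mathcal C$ receives a model, a rational $\lambda\in\Lambda$ and an integer $t\ge1$. In time polynomial in $N$, $t$ and the length of $\lambda$, it returns $S\in\mathcal S$ with

$$\mathbb E[R(S,\lambda)]\ge\alpha R^*(\lambda)-Q(N)/t,$$

where $Q$ is quasi-polynomial.

A polynomial-time $\alpha$-approximation algorithm is an $\alpha$-solver with $Q=0$. We use two published results.

FACT 1 (Awerbuch and Kleinberg 2008). *From a finite list of rational vectors in $\mathbb R^d$, one can select in polynomial time at most $d$ vectors such that every listed vector is a combination of them with coefficients in $[-2,2]$.*

We call this selection *thinning*.

FACT 2 (Dani et al. 2008, algorithm ConfidenceBall$_1$). *Let $\mathcal A\subseteq\mathcal S$. Given a routine that maximizes $v^\top r(S)$ over $S\in\mathcal A$ for arbitrary, possibly negative, weights $v$, there is a policy with expected regret $(m\log 2T)^{O(1)}\sqrt T$ against the best assortment in $\mathcal A$. The policy is tractable if the routine runs in polynomial time.*

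With exhaustive search as the routine, Fact 2 gives regret of order $\sqrt T$, up to logarithms, in every model.

## 4 Design-based Method on Reducing Learning to Optimization

### 4.1 Constructing an Exploration Design

The *weight* of a linear combination is the sum of the absolute values of its coefficients. A *$\Gamma$-design* consists of feasible assortments $B_1,\dots,B_d$, with $d\le m$, such that every $r(S)$ with $S\in\mathcal S$ is a combination of $r(B_1),\dots,r(B_d)$ of weight at most $\Gamma$. Consequently,

$$|R(S,\lambda)-R(S,\lambda')|\le\Gamma\max_j|R(B_j,\lambda)-R(B_j,\lambda')|. \tag{1}$$

The usual construction of a design maximizes signed linear functions over $\mathcal S$, which is NP-hard here. The next lemma avoids that step.

LEMMA 1. *For every model, a $\Gamma$-design with $\Gamma=4m(4nL)^{\log_{3/2}L}$ can be computed in time polynomial in $N$. A design with $\Gamma=2mL3^D$ can be computed in time polynomial in $N$ and $2^D$.*

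The proof treats one product at a time. We may offer it, withhold it, or take the difference between these two experiments. One of the three operations eliminates a third of the remaining leaves. We thin the experiments only after such an operation, so the loss from thinning is incurred only logarithmically many times.

### 4.2 DTC Algorithm

**Algorithm 1** Design Then Commit (DTC)

1. Compute a $\Gamma$-design $B_1,\dots,B_d$.
2. Offer each $B_j$ for $q=\lceil T^{2/3}\rceil$ periods, and record its average revenue $\hat R_j$. Stop if the horizon ends.
3. By linear programming, find $\hat\lambda\in\Lambda$ minimizing $\max_j|R(B_j,\hat\lambda)-\hat R_j|$.
4. Run the solver on $\hat\lambda$ with $t=T$, and offer its output in all remaining periods.

### 4.3 Theoretical Performance

THEOREM 1. *For any class with an $\alpha$-solver, Algorithm 1 is tractable and satisfies*

$$\mathrm{Reg}^\pi_\alpha(T)\le\big(2m+3\Gamma\sqrt{\ln 2m}\big)T^{2/3}+Q(N). \tag{2}$$

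*Here $\Gamma$ is quasi-polynomial in $N$, and it is polynomial if $D=O(\log N)$.*

Theorem 1 converts any polynomial-time offline algorithm into a learning policy. Conversely, simulating a learning policy on a known distribution gives a solver.

COROLLARY 1. *For any class and any $\alpha\in(0,1]$, the following are equivalent.*

1. *The class has an $\alpha$-solver.*
2. *Some tractable policy has $\alpha$-regret at most $Q(N)T^{2/3}$, with $Q$ quasi-polynomial.*
3. *Some tractable policy has $\alpha$-regret at most $Q(N)T^{1-c}$, with $Q$ quasi-polynomial and $c>0$ constant.*

For example, a tractable policy with regret of order $T^{0.99}$ can always be improved to order $T^{2/3}$. We show next that the improvement cannot be continued in general.

## 5 Rank-based Models Separating Learning from Optimization

### 5.1 Constructing the Models

Let $\psi$ be a 3-CNF formula on $k\ge3$ variables, with three distinct variables in each clause. Let $\eta\in(0,1/8]$ and $\Delta\in(0,1]$ be rational. We define an uncapacitated model $\mathcal M(\psi,\eta,\Delta)$ whose description labels each product by its role. The prices below are for $\Delta=1$. For general $\Delta$, every price is multiplied by $\Delta$.

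Put $J=2k+2$ and $\rho_j=3/8+j/(16J)$, so that $3/8<\rho_1<\dots<\rho_J=7/16$. The products are:

- *Literals* $x_{i0},x_{i1}$ for $i\in[k]$, of price $1/2$. Product $x_{i\sigma}$ represents setting variable $i$ to $\sigma$.
- *Screens* $a,a'$, of price $1/2+\eta$.
- A product $h$ of price $3/4$ and a product $s$ of price $0$.
- *Exits* $f_1,\dots,f_J$ and *links* $u_1,\dots,u_{J-1}$, where $f_j$ and $u_j$ have price $\rho_j$. In order, the exits are also named $y,y',e_1,b_1,\dots,e_k,b_k$.
- A *default* $o(p)$ of price $p$, for each such product appearing in Table 1.

**Table 1** Customer types, for $i\in[k]$ and $\sigma\in\{0,1\}$

| Family | Preference list |
|---|---|
| R1 | $(f_1,u_1)$, and $(f_j,u_j,u_{j-1},o(\rho_j))$ for $2\le j\le J$, with $u_J$ omitted |
| R2 | $(y',h,y,o(3/4))$ |
| R3 | $(a,a',b_i,o(1/2))$ |
| R4 | $(s,x_{i\sigma},e_i,o(1/2))$ |
| R5 | $(s,x_{i0},x_{i1})$ |
| R6 | $(a,a',x,x',x'',y,o(1/2))$ for each clause with literals $x,x',x''$ |
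| R7 | $(a,a',x_{i\sigma},o(1/2))$ |
| C1 | $(s,x_{i\sigma},o(1))$ |
| C2 | $(a,h,o(1))$ and $(a',h,o(1))$ |
| Idle | the empty list |
| Rare | $g_{i\sigma}=(b_i,a,a',x_{i\sigma})$ |

We call R1–R7 the *rule types*. When they arrive frequently, the firm has two reasonable options. It can offer a screen together with some $b_i$. This loses only a little revenue, but the two types in each rare pair then make identical purchases. Alternatively, it can withhold the screens. The rare types can then be told apart, but the loss is large unless the offered literals satisfy $\psi$.

An assortment is a *certificate* if it contains exactly one literal of each variable and these literals satisfy $\psi$.

### 5.2 Offline Optimization

Call an assortment *regular* if it contains every default and omits $s$. A regular assortment is *easy* if it omits $y$ or contains a screen. For $z\in\{0,1\}^k$, let $S_z$ consist of the defaults, $y$, $h$, and the literals $x_{i,z_i}$.

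Given $\lambda\in\Lambda$, choose $z_i$ so that $g_{i,z_i}$ is at least as likely as $g_{i,1-z_i}$. Let $\mu_i$ be the sum of these two probabilities and $\delta_i\ge0$ their difference. Let $\omega$ be the total probability of R6 and R7.

LEMMA 2. *Let $\Delta=1$.*

*(i) For arbitrary rational weights $v$, the function $v^\top r(S)$ can be maximized over easy assortments in polynomial time.*

*(ii) For every $\lambda\in\Lambda$, either $S_z$ or an easy assortment is optimal.*

*(iii) For every $\lambda\in\Lambda$ and $i\in[k]$,*

$$R(S_z,\lambda)-\max_{S\text{ easy}}R(S,\lambda)\le\delta_i/4-\eta(\mu_i+\omega). \tag{3}$$

By (i) and (ii), the offline problem is solvable exactly in polynomial time, for every $\Delta$. A firm that knows $\lambda$ never has to search for a satisfying assignment, because the rare types spell out the only assignment worth considering.

### 5.3 DTL Algorithm

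Inequality (3) shows that whenever $S_z$ is useful, each difference $\delta_i$ is large relative to the variance with which it can be measured. The following policy exploits this.

**Algorithm 2** Decode Then Learn (DTL)

1. Set $q=\lceil\sqrt{T/\eta}\,\ln(kT)\rceil$.
2. For every $i$ and $\sigma$, offer each of $\{s,x_{i\sigma}\}$ and $\{s,b_i,x_{i\sigma}\}$ for $q$ periods. Let $A_{i\sigma}$ be the number of sales of $x_{i\sigma}$ under the first assortment minus the number under the second. Stop if the horizon ends.
3. Choose $\hat z_i\in\arg\max_\sigma A_{i\sigma}$.
4. Apply Fact 2 to the easy assortments together with $S_{\hat z}$.

### 5.4 Theoretical Performance

THEOREM 2. *The following hold for the models $\mathcal M(\psi,\eta,\Delta)$.*

*(i) One tractable policy achieves, on all of them,*

$$\mathrm{Reg}^\pi(T)\le(m\log 2T)^{O(1)}\,\Delta\min\big\{T^{2/3},\sqrt{T/\eta}\big\}. \tag{4}$$

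*(ii) Let $\eta=2^{-j}\le 1/(32m^3)$ for an integer $j$, and let $T=\eta^{-3}$. A distribution $\bar\lambda$ with the following property can be computed from $\psi$ and $\eta$ in polynomial time. If $\psi$ is satisfiable and a policy satisfies*

$$\mathrm{Reg}^\pi(T)\le\frac{\Delta\,T^{2/3}}{120\,m^8}, \tag{5}$$

*then, on customers drawn from $\bar\lambda$, it offers a certificate with probability at least $1/2$.*

The horizon in (ii) is the one at which the two terms in (4) agree. Since $\bar\lambda$ can be simulated without knowing a satisfying assignment, a policy that substantially improves on (4) at this horizon is an algorithm for satisfiability.

## 6 Classification of Regret Exponents

Lower bounds above $1/2$ require a complexity assumption. If P = NP, Fact 2 gives $\gamma(\mathcal C)\le1/2$ for every class.

ASSUMPTION 1. 3-SAT has no randomized algorithm with quasi-polynomial running time.

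This assumption follows from the randomized exponential time hypothesis.

THEOREM 3.

*(i) Every class satisfies $\gamma(\mathcal C)\in\{0\}\cup[1/2,2/3]\cup\{1\}$. Moreover, $\gamma(\mathcal C)\le2/3$ if and only if $\mathcal C$ has a $1$-solver.*

*(ii) Under Assumption 1, every number in this set is the exponent of a class of uncapacitated rank-based models with lists of length at most seven. For every value other than $1$, the class can be chosen so that its offline problem is solvable exactly in polynomial time for all $\lambda\in\Lambda$.*

*(iii) For classes with $D=O(\log N)$, both statements remain true if Definitions 1 and 2 require $Q$ to be polynomial. Assumption 1 can then be replaced by $\mathrm{NP}\ne\mathrm{RP}$.*

For $\gamma\in[1/2,2/3]$, the class in (ii) is

$$\mathcal C_\gamma=\{\mathcal M(\psi,\eta,\Delta):\Delta\le\eta^{2-3\gamma}\}.$$

The price scale $\Delta$ is needed only to obtain values below $2/3$.

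## 7 Concluding Remarks

This paper determines how a limit on computation can affect the regret exponent under non-parametric choice. An exponent below one is attainable exactly when the offline problem has a solver in the sense of Definition 2. In that case the exponent is at most $2/3$, and no smaller general bound holds, even for rational customers and an exact offline algorithm.

The hard classes are built for this purpose, and their offline algorithm uses their particular prices. They rule out a general reduction with $\sqrt T$ regret, but Fact 2 still gives that rate whenever an offline algorithm accepts negative type weights. Two questions remain open. The first is whether the factor in Lemma 1 can be made polynomial for trees of arbitrary depth. The second is whether the separation persists for preference lists whose offline problem is tractable under every price vector.

## References

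Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66 (6), 1661–1669.

Awerbuch, B., R. Kleinberg. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74 (1), 97–114.

Bartók, G., D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. 2014. Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39 (4), 967–997.

Chen, Y.-C., V. V. Mišić. 2022. Decision forest: A nonparametric approach to modeling irrational choice. *Management Science*, 68 (10), 7090–7111.

Dani, V., T. P. Hayes, S. M. Kakade. 2008. Stochastic linear optimization under bandit feedback. *Conference on Learning Theory*.

Drechsler, R., A. Sarabi, M. Theobald, B. Becker, M. A. Perkowski. 1994. Efficient representation and manipulation of switching functions based on ordered Kronecker functional decision diagrams. *Design Automation Conference*.

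Farias, V. F., S. Jagabathula, D. Shah. 2013. A nonparametric approach to modeling choice with limited data. *Management Science*, 59 (2), 305–322.

Feldman, J., A. Paul, H. Topaloglu. 2019. Assortment optimization with small consideration sets. *Operations Research*, 67 (5), 1283–1299.

Garber, D. 2017. Efficient online linear optimization with approximation algorithms. arXiv:1709.03093.

Goaoc, X., J. Matoušek, P. Paták, Z. Safernová, M. Tancer. 2015. Simplifying inclusion–exclusion formulas. *Combinatorics, Probability and Computing*, 24 (2), 438–456.

Hazan, E., W. Hu, Y. Li, Z. Li. 2018. Online improper learning with an approximation oracle. arXiv:1804.07837.

Honhon, D., S. Jonnalagedda, X. A. Pan. 2012. Optimal algorithms for assortment selection under ranking-based consumer choice models. *Manufacturing & Service Operations Management*, 14 (2), 279–289.

Kakade, S. M., A. T. Kalai, K. Ligett. 2009. Playing games with approximation algorithms. *SIAM Journal on Computing*, 39 (3), 1088–1106.

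Kane, D., S. Liu, S. Lovett, G. Mahajan. 2022. Computational-statistical gap in reinforcement learning. *Conference on Learning Theory*.

Lattimore, T. 2022. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. *Conference on Learning Theory*.

Li, Y., H. Wei, L. Xie, C. Zheng, H. Yan. n.d. Dynamic learning and assortment decisions under a non-parametric choice model. Manuscript.

Paul, A., J. Feldman, J. M. Davis. 2018. Assortment optimization and pricing under a nonparametric tree choice model. *Manufacturing & Service Operations Management*, 20 (3), 550–565.

Wigderson, A., A. Yehudayoff. 2016. Population recovery and partial identification. *Machine Learning*, 102 (1), 29–56.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Index the coordinates of $\mathbb R^L$ by the leaves. For a product $j$, let $\phi_j^0$ be zero at the leaves whose path requires $j$ to be offered, and one elsewhere. Let $\phi_j^1$ be zero at the leaves whose path requires $j$ to be absent, and one elsewhere. Put $\phi_j^*=\phi_j^1-\phi_j^0$.

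For a word $w$ over $\{0,1,*\}$ of length $i\le n$, let $\phi(w)$ be the coordinatewise product of $\phi_1^{w_1},\dots,\phi_i^{w_i}$. The empty word gives the all-ones vector. The *load* of a word is its number of letters other than $0$.

A feasible assortment is a binary word of length $n$ and load at most $K$. The vector $\phi(S)$ marks the leaves that $S$ reaches, so $r(S)$ is its image under a fixed linear map. If $w$ has length $n$, load at most $K$ and $\ell$ stars, then $\phi(w)$ is a signed sum of the vectors of its $2^\ell$ binary completions. All these completions are feasible.

It suffices to find $X\subseteq\mathcal S$ such that every $\phi(S)$, $S\in\mathcal S$, is a combination of $\{\phi(B):B\in X\}$ of weight at most $\Gamma/(2m)$. Thinning $\{r(B):B\in X\}$ then gives a $\Gamma$-design.

**Light and heavy children.** Let $w$ have length less than $n$. Each coordinate in the support of $\phi(w)$ vanishes in exactly one of $\phi(w0)$, $\phi(w1)$ and $\phi(w*)$. Hence one of these three supports has at most $2/3$ of the original size. Fix such an extension and call it the *light child* of $w$. The *heavy child* is $w0$, unless $w0$ is light, in which case it is $w1$.

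Thus $w0$ is always a child. If $w1$ is not a child, then the children are $w0$ and $w*$, and for every suffix $z$,

$$\phi(w1z)=\phi(w0z)+\phi(w{*}z). \tag{6}$$

The *heavy path* of $w$ starts at $w$ and follows heavy children until the length is $n$. It adds no stars and never enlarges the support.

**Construction.** Let $\mathcal W_0$ contain only the empty word. Given $\mathcal W_\ell$, collect the light children of all words on the heavy paths of its members. Discard those with a zero vector or with load above $K$. Group the remaining words by length and load, and thin the vectors in each group. The selected words form $\mathcal W_{\ell+1}$.

We have $|\mathcal W_\ell|\le n(n+1)L$. Each member has at most $\ell$ stars and a nonempty support of size at most $(2/3)^\ell L$. Therefore $\mathcal W_\ell$ is empty for $\ell>H=\lfloor\log_{3/2}L\rfloor$.

For each member of each $\mathcal W_\ell$, take the end of its heavy path. If that word has load at most $K$, put all its completions in $X$. Since $2^H\le L^2$, the construction takes polynomial time.

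**Weight.** Consider $w\in\mathcal W_\ell$ and a binary suffix $z$ such that $wz$ has length $n$ and load at most $K$. Let $\Gamma_\ell$ be the largest weight needed to represent such a vector $\phi(wz)$ using $X$. Set $\Gamma_{H+1}=0$.

Read the first letter of $z$. If it does not lead to a child, apply (6). Set aside the term beginning with the light child, if there is one. Continue with the term beginning with the heavy child, if there is one. No step increases the load of the full word.

This writes $\phi(wz)$ as a sum of two kinds of terms. There is at most one term for the end of the heavy path, and it has a representation of weight at most $2^\ell$. There are at most $n$ terms $\phi(w'z')$, where $w'$ is a light child and $w'z'$ has load at most $K$.

For a nonzero term of the second kind, thinning expresses $\phi(w')$ with weight at most $2L$ through words $w''\in\mathcal W_{\ell+1}$ of the same length and load. The same coefficients express $\phi(w'z')$ through the vectors $\phi(w''z')$. Hence

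$$\Gamma_\ell\le2^\ell+2nL\,\Gamma_{\ell+1},\qquad\text{so}\qquad \Gamma_0\le\sum_{\ell=0}^H(4nL)^\ell\le2(4nL)^H.$$

This proves the first claim.

**Small depth.** Let $w_U$ have stars on $U\subseteq[n]$ and zeros elsewhere. Then $\phi(S)=\sum_{U\subseteq S}\phi(w_U)$, and $\phi(w_U)=0$ unless some path tests every product in $U$. Let $X$ consist of all feasible subsets of the products tested on a path, over all paths. It has at most $L2^D$ members. Expanding the stars gives weight at most $L\sum_j\binom Dj2^j=L3^D$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Exploration costs at most $mq\le2mT^{2/3}$. Suppose that it is completed, and let $Z=\max_j|\hat R_j-R(B_j,\lambda^0)|$. Hoeffding's maximal inequality gives $\mathbb E Z\le\sqrt{\ln(2m)/(2q)}$.

Since $\lambda^0$ is feasible in Step 3, we have $|R(B_j,\hat\lambda)-R(B_j,\lambda^0)|\le2Z$ for every $j$. By (1), the two revenue functions differ by at most $2\Gamma Z$ on $\mathcal S$. Conditional on the exploration data, each later period therefore has expected $\alpha$-regret at most $4\Gamma Z+Q(N)/T$. Summing gives (2). Tractability and the bounds on $\Gamma$ follow from Lemma 1.

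In Corollary 1, statement 1 implies statement 2 by Theorem 1, and statement 2 implies statement 3. Given statement 3, simulate the policy on customers drawn from $\lambda$ for $T=t^{\lceil1/c\rceil}$ periods. Return the offered assortment with the largest value of $R(\cdot,\lambda)$. Its expected revenue is at least $\alpha R^*(\lambda)-Q(N)T^{-c}\ge\alpha R^*(\lambda)-Q(N)/t$. ∎

### A.3 Proof of Lemma 2

(i) Enumerate the choices for $a,a',h,y,y'$ that are allowed in an easy assortment. Every R6 type then pays a constant, namely $1/2+\eta$ if a screen is offered and $1/2$ otherwise. Every other payment depends only on $u_1,u_2$, or only on one block

$$\{x_{i0},x_{i1},e_i,b_i,u_{2i+1},u_{2i+2}\}$$

and the preceding link $u_{2i}$. Here $u_J$ is omitted. Dynamic programming over the blocks maximizes any weighted sum of payments.

(ii) Adding a default or deleting $s$ lowers no payment, so some optimal $S$ is regular. Suppose it is not easy. Then it contains $y$ and no screen.

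For $j\ge2$, *rerouting to $f_j$* means deleting $y$ and all links, and then adding $u_1,\dots,u_{j-1}$ and $f_j$. The result is easy, and every R1 type pays the highest price on its list. Deleting $y$ cannot hurt R2 or R6, which are the only other families containing it. We distinguish four cases.

*Case 1: $h\notin S$.* Reroute to $y'$. The R2 type paid $\rho_1$ or $\rho_2$ and now pays $\rho_2$. No payment falls.

*Case 2: $S$ contains both literals of some variable $i$.* Reroute to $e_i$. The two R4 types containing $e_i$ still buy their literals. No payment falls.

*Case 3: $h\in S$, and for some $i$ either $b_i\in S$ or $x_{i,z_i}\notin S$.* Reroute to $b_i$, and replace $h$ by the screen whose C2 type has the smaller probability.

- The payments of R2, R4, R5 and C1 are unchanged.
- Types R3, R6 and R7 now pay their highest price, $1/2+\eta$.
- If the C2 probabilities are $\beta\le\beta'$, their revenue changes from $\frac34(\beta+\beta')$ to $(\frac12+\eta)\beta+\beta'$, which is no smaller.
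- A rare pair $j$ with $b_j\in S$ is unaffected. Any other pair $j\ne i$ now pays its highest price.
- If $b_i\notin S$, then $x_{i,z_i}\notin S$, so pair $i$ previously yielded at most $\mu_i/4$. It now yields at least $3\mu_i/8$.

In each of these cases, an easy assortment is optimal.

*Case 4: none of the above.* Then $S$ contains $y$, $h$, no screen, no $b_i$, and exactly the literals of $S_z$. Under $S_z$, types R1, R2 and R4 pay their highest prices. All other types pay the same as under $S$. Thus $S_z$ is optimal.

(iii) Apply the modification of Case 3 to $S_z$, with any index $i$. Each type in R6 and R7 pays at least $\eta$ more. Pair $i$ loses at most

$$\frac12\cdot\frac{\mu_i+\delta_i}2-\frac38\mu_i=\frac{\delta_i}4-\frac{\mu_i}8.$$

The remaining types lose nothing in total. Since $\eta\le1/8$, inequality (3) follows. ∎

### A.4 Proof of Theorem 2

Scaling the prices changes no purchase and multiplies all regrets by $\Delta$. We may therefore take $\Delta=1$.

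**Part (i).** Lemma 2 gives an exact solver, and $D\le7$ and $L\le8m$. Theorem 1 thus gives regret $m^{O(1)}T^{2/3}$. We use Algorithm 1 when $T\le\eta^{-3}$ and Algorithm 2 otherwise. The latter is tractable by Lemma 2(i).

Put $\xi=(\eta T)^{-1/2}$, and define $z$ from $\lambda^0$ as in Section 5.2. If $S_z$ exceeds the best easy assortment by at most $\xi$, then Lemma 2(ii) shows that Step 4 includes a $\xi$-optimal assortment.

Otherwise, $S_z$ is optimal, and (3) gives, for every $i$,

$$\delta_i\ge4\xi,\qquad 4(\mu_i+\omega)\le\delta_i/\eta.$$

From $\{s,x_{i\sigma}\}$, the literal is bought by $g_{i\sigma}$ and by certain types in R6 and R7. Adding $b_i$ removes only $g_{i\sigma}$ from these buyers. Hence $A_{i,z_i}-A_{i,1-z_i}$ is a sum of $q$ independent variables, each a signed sum of four independent indicators. Each variable has mean $\delta_i$, lies within $3$ of its mean, and has variance at most $\mu_i+4\omega\le\delta_i/\eta$. Bernstein's inequality gives

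$$\mathbb P(\hat z_i\ne z_i)\le\exp\Big(-\frac{q\delta_i^2}{2\delta_i/\eta+2\delta_i}\Big)\le e^{-q\eta\xi}\le\frac1{kT}.$$

So Step 4 includes $S_z$ with probability at least $1-1/T$.

In both cases, the regret is at most $4kq+\xi T+1+(m\log2T)^{O(1)}\sqrt T$. This proves (4).

**Part (ii).** We proceed in four steps.

*Step 1: The distributions.* Put $\epsilon=32\eta\le m^{-3}$ and $W=16J(k+1)$. Under $\bar\lambda$, the probabilities are:

- $\epsilon/2$ for each rare type;
- $W\nu$ for each rule type;
- $2\nu$ for each C1 type;
- $\nu$ for each C2 type and for the idle type.

Here $\nu$ makes the total equal to one. Since $m\ge12k+6$, we have $W\le m^2/2$ and $k\epsilon\le1/2$. Thus $\nu\ge1/(2Wm)\ge m^{-3}\ge\epsilon$.

Fix a satisfying assignment $z$. Obtain $\lambda^z$ from $\bar\lambda$ by giving each $g_{i,z_i}$ probability $\epsilon$ and each $g_{i,1-z_i}$ probability zero.

*Step 2: Revenue gaps.* We claim that, under $\lambda^z$, every non-certificate $S$ satisfies

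$$R(S_z,\lambda^z)-R(S,\lambda^z)\ge\begin{cases}\eta&\text{always},\\ \nu/4&\text{if $S$ contains no screen.}\end{cases} \tag{7}$$

Temporarily price the screens at $1/2$. Define the *shortfall* of a type as the highest price on its list minus its payment, with zero for the idle type. Let $G(S)$ be the expected shortfall. Under $S_z$, only C1 and C2 contribute, and $G(S_z)=(k+\frac12)\nu$.

A positive shortfall of a rule type is at least $1/(16J)$. If one occurs, then $G(S)\ge(k+1)\nu$. Assume that none occurs.

By R5, the assortment omits $s$ and contains a literal of every variable. Each offered literal contributes $\nu$ through C1. If there are more than $k$ literals, then again $G(S)\ge(k+1)\nu$. Assume that there is exactly one for each variable.

Now R4 excludes every $e_i$, and R2 excludes $y'$. Some exit is offered: otherwise R1 successively forces $u_1,\dots,u_{J-1}$ into $S$, and the last R1 type has a shortfall. Two possibilities remain.

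- Some $b_i$ is offered. Then R3 forces a screen. Family C2 contributes at least $\nu/2$, and $g_{i,z_i}$ contributes at least $\epsilon/16=2\eta$. Thus $G(S)\ge G(S_z)+2\eta$.
- Product $y$ is offered. Then R2 forces $h$. If there were no screen, R6 would make $S$ a certificate. So there is a screen, C2 contributes at least $3\nu/4$, and $G(S)\ge G(S_z)+\nu/4$.

In all cases, either $G(S)-G(S_z)\ge\nu/4\ge8\eta$, or $S$ contains a screen and $G(S)-G(S_z)\ge2\eta$. Restoring the screen prices raises the revenue of an assortment with a screen by at most $\eta$, and changes no other revenue. This proves (7).

*Step 3: Information.* If $S$ contains a screen, the two types in each rare pair make the same purchase. The purchase distributions under $\lambda^z$ and $\bar\lambda$ then coincide.

If $S$ contains no screen, these distributions differ only at offered literals, by at most $\epsilon/2$ each, and at the no-purchase option, by at most $k\epsilon/2$. Each such outcome has probability at least $\nu$ under $\bar\lambda$, because of R7 and the idle type. The Kullback–Leibler divergence is at most the chi-square divergence, and hence at most

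$$\frac{(2k+k^2)\epsilon^2}{4\nu}\le\frac{k^2\epsilon^2}{2\nu}. \tag{8}$$

*Step 4: Change of measure.* Let $\tau$ be the first period in which a certificate is offered, with $\tau=T+1$ if there is none. By (5), the regret under $\lambda^z$ is at most $B=1/(120m^8\eta^2)$. The first bound in (7) gives

$$\mathbb P_{\lambda^z}(\tau>T)\le\frac B{\eta T}\le\frac14.$$

By the second bound, the expected number of periods before $\tau$ without a screen is at most $4B/\nu$.

Consider the record consisting of the policy's randomness and the purchases before $\tau$. It determines whether $\tau\le T$. By the chain rule and (8), the divergence of its law under $\lambda^z$ from its law under $\bar\lambda$ is at most

$$\frac{2k^2\epsilon^2B}{\nu^2}\le\frac{2\cdot32^2}{144}\,m^8\eta^2B\le\frac18.$$

Here we used $k\le m/12$ and $\nu\ge m^{-3}$. Pinsker's inequality bounds the total variation distance by $1/4$. Therefore $\mathbb P_{\bar\lambda}(\tau\le T)\ge1/2$. ∎

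### A.5 Proof of Theorem 3

**Part (i).** Regret never exceeds $T$, so $\gamma(\mathcal C)\le1$. By Corollary 1, the conditions $\gamma(\mathcal C)<1$ and $\gamma(\mathcal C)\le2/3$ are both equivalent to the existence of a $1$-solver. It remains to exclude $(0,1/2)$ for classes with such a solver.

Suppose first that every model in $\mathcal C$ has an assortment that maximizes the payments of all types simultaneously. Run the solver on the uniform distribution with $t=T$. The expected losses of the individual types are nonnegative and sum to at most $mQ(N)/T$. Offering the output in every period has regret at most $mQ(N)$ under any distribution. Thus $\gamma(\mathcal C)=0$.

Otherwise, fix a model with no such assortment. At some $\lambda$ in the relative interior of $\Lambda$, there are optimal assortments $S,S'$ with $r(S)\ne r(S')$. Indeed, if the optimal revenue vector were unique throughout the interior, it would be locally constant, hence constant, and by continuity optimal at every vertex.

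The nonzero vector $r(S)-r(S')$ is orthogonal to $\lambda$, so it is not a multiple of the all-ones vector. Choose $v$ with $\sum_gv_g=0$ and $v^\top(r(S)-r(S'))=1$. For small $\delta>0$,

$$R^*(\lambda+\delta v)+R^*(\lambda-\delta v)\ge2R^*(\lambda)+\delta.$$

The revenue gaps of any assortment under these two distributions therefore sum to at least $\delta$.

Take $\delta=c/\sqrt T$, with $c>0$ sufficiently small for this model. The two laws of the entire type sequence have divergence $O(c^2)$, and hence total variation distance at most $1/2$. The two regrets of any policy sum to at least $\delta T/2=c\sqrt T/2$. Letting $T$ grow gives $\gamma(\mathcal C)\ge1/2$.

**Part (ii).** Models with a single product give exponent $0$.

Let $\gamma\in[1/2,2/3]$ and $\theta=6\gamma-3\in[0,1]$. On $\mathcal C_\gamma$,

$$\Delta\min\{T^{2/3},\sqrt{T/\eta}\}\le\Delta\,T^{2\theta/3}(T/\eta)^{(1-\theta)/2}=\Delta\,\eta^{-(2-3\gamma)}T^\gamma\le T^\gamma.$$

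Theorem 2(i) gives $\gamma(\mathcal C_\gamma)\le\gamma$, and Lemma 2 gives the exact offline algorithm.

Suppose that a tractable policy has regret at most $Q(N)T^{\gamma_0}$ on $\mathcal C_\gamma$, where $\gamma_0<\gamma$. Fix a rational $\gamma_1\in(\gamma_0,\gamma]$. Given a formula $\psi$ and an integer $j$, set

$$\eta=2^{-j},\qquad T=2^{3j},\qquad\Delta=2^{-\lceil(2-3\gamma_1)j\rceil}.$$

The resulting model belongs to $\mathcal C_\gamma$, has size $N\le(mj)^{O(1)}$, and satisfies $\Delta T^{2/3}\ge T^{\gamma_1}/2$. The hypotheses of Theorem 2(ii) on $\eta$ and on the regret hold once

$$2^j\ge32m^3\qquad\text{and}\qquad2^{3j(\gamma_1-\gamma_0)}\ge240m^8Q(N).$$

Both conditions are met by some $j=(\log m)^{O(1)}$.

Simulate the policy under $\bar\lambda$, and accept $\psi$ if it offers a certificate. This takes quasi-polynomial time. It never accepts an unsatisfiable formula, and it accepts a satisfiable formula with probability at least $1/2$. This contradicts Assumption 1, so $\gamma(\mathcal C_\gamma)=\gamma$.

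For exponent $1$, we use a standard reduction from vertex cover. Given a graph $(V,E)$, create a product of price $1/2$ for each vertex and a product $o$ of price $1$. Put $Z=2|E|+|V|$. Give each edge list $(i,j)$ probability $2/Z$, and each vertex list $(i,o)$ probability $1/Z$. Offering $o$ together with $U\subseteq V$ yields

$$\frac{|E|+|V|-\#\{\text{edges not covered by }U\}-|U|/2}{Z}.$$

Offering $o$ never hurts, and adding an endpoint of an uncovered edge raises the revenue. Hence the optimal revenue determines the size of a minimum vertex cover.

All revenues are multiples of $1/(2Z)$. By Markov's inequality, a $1$-solver with $t\ge4ZQ(N)$ would find an optimal assortment with probability at least $1/2$, in quasi-polynomial time. Under Assumption 1, this class has no $1$-solver. Its exponent is $1$ by part (i).

**Part (iii).** If $D=O(\log N)$, the second design in Lemma 1 has polynomial $\Gamma$ and takes polynomial time. Corollary 1 and part (i) then hold with polynomial factors. The upper bounds in part (ii) already have polynomial factors. When $Q$ is polynomial, we can take $j=O(\log m)$, and both reductions run in polynomial time with one-sided error. They would therefore imply $\mathrm{NP}=\mathrm{RP}$. ∎
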